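# One Moment Matrix Determines a Deep Network with Sparse Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sedghi and Anandkumar showed that the cross-moment between the label and the score function of the input reveals the first layer of a sparsely connected network. We ask how much of the network this one matrix determines. For randomly wired networks with smooth odd activations and normalized rows, we prove that it determines every real weight of every layer. The result holds at any fixed depth, for fan-in almost up to the square root of the width, and for correlated non-Gaussian inputs. The weights can be computed from the matrix in polynomial time, and an error in the matrix is amplified only by a polylogarithmic factor.

**Keywords:** Deep networks, sparse connectivity, score function, method of moments, Chow parameters.

## 1 Introduction

The method of moments replaces a data set by a few averages and then solves for the model that produced them. For feedforward networks, Sedghi and Anandkumar (2014) proposed the cross-moment $M$ between the label and the score of the input. By Stein's lemma, $M$ is the average Jacobian of the network, up to sign. It therefore factors as $BA_1$, where $A_1$ is the first weight matrix. When $B$ has full column rank and $A_1$ is sparse and random, they recover $A_1$ from the row span of $M$.

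This uses only the row span. But a network with $d$ layers, width $n$ and fan-in $s$ has about $dsn$ weights, while $M$ has $n^2$ entries. There is room in $M$ for the whole network. *Does this single matrix determine all the layers?*

There is reason for doubt. For standard Gaussian inputs, $M$ is the matrix of the best linear predictor, so it discards every nonlinear component of the network function. We show that the answer is nevertheless yes.

### 1.1 Summary of Results

We consider networks in which each neuron has a prescribed list of about $s$ real weight magnitudes of comparable size, wired to random neurons below it with random signs. Let $\operatorname{polylog} n\le s\le n^{1/2-\delta}$. Our main result, Theorem 2, says that with high probability any $\widehat M$ within Frobenius distance $\varepsilon\le n^{-1/2}$ of $M$ yields the exact wiring and all the weights to total error $\varepsilon\operatorname{polylog}n$. In particular $M$ determines the network, up to permuting hidden neurons and flipping their signs.

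The permitted fan-in does not shrink with depth, so an input and an output may be joined by polynomially many paths. No rank condition is needed. There may be fewer labels than first-layer neurons, and layers may narrow and widen again.

The proof has three parts. First, we multiply $M$ by the transposed sign matrices of the layers already found, and show that the Gram matrix of the result exposes the next layer. This gives the wiring exactly and the weights approximately. Second, we show that the derivative of the nonlinear map from weights to $M$ is well conditioned. Third, we bound its second derivative by a Schatten 4-norm, which is small for sparse perturbations with small entries. Gradient descent on the moment mismatch then removes the remaining error.

### 1.2 Related Work

Chow (1961) proved that a Boolean threshold function is determined by its moments of degree at most one. O'Donnell and Servedio (2011) and De et al. (2014) made this robust and algorithmic. Theorem 2 is an average-case statement of this kind for deep networks. We know of no earlier result that recovers all real weights of a deep nonlinear network from its first-order moment.

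The closest work after Sedghi and Anandkumar (2014) is that of Neyshabur and Panigrahy (2013). They factor a product of random sparse sign matrices by rounding its Gram matrix, reconstructing the outer factor and inverting it. Their depth may grow polynomially, but their product is linear and their weights are discrete. Arora et al. (2014) learn sparse generative threshold networks by reconstructing a graph from correlations and decoding the samples layer by layer. Their degree is at most $n^{1/5}$, and its exponent must decrease with depth. We take the use of Gram matrices and graph reconstruction from these two papers.

Das et al. (2019) showed that a random deep network correlates with the product of its weight matrices. Linear approximations of this kind leave a bias, which exact recovery has to remove.

Other identification results use more information than $M$. Fefferman (1994) uses the whole network function. Grohs and Trödler (2026) characterize when the map from tanh weights to that function has full rank. Janzamin et al. (2015) use a third-order score tensor for one hidden layer. Fiedler et al. (2021) and Tang et al. (2026) query the network at chosen inputs.

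## 2 Moments of a Deep Sparse Network

### 2.1 Feedforward network with random wiring

Let $x\in\mathbb R^{n_0}$ have density $p$, and let
$$h_0=x,\qquad z_l=A_lh_{l-1},\qquad h_l=\sigma_l(z_l)\in\mathbb R^{n_l},\qquad \mathbb E[y\mid x]=h_d .$$
Put $\xi=-\nabla\log p(x)$, $D_l=\operatorname{Diag}(\sigma_l'(z_l))$ and $J_l=\partial h_l/\partial x=D_lA_lJ_{l-1}$. Stein's lemma, $\mathbb E[g\xi^\top]=\mathbb E[\nabla g]$, gives
$$M_l:=\mathbb E[h_l\xi^\top]=\mathbb EJ_l,\qquad M:=\mathbb E[y\xi^\top]=M_d. \tag{1}$$

For a neuron $u$, we write $a_u$ for its row of incoming weights, $S_u$ for the support of that row, and $z_u$ for its preactivation. We drop the layer index from $\sigma$.

**Assumptions.** The depth $d$, the activations, and constants $K\ge1$ and $\delta\in(0,1/2)$ are fixed.

- **A.1 Activations.** Each $\sigma_l$ acts elementwise and is odd and smooth, with $\sigma_l'>0$. It is bounded, as is each of its derivatives.
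- **A.2 Input.** The density $p$ is even, positive and $C^2$, and $\xi$ is $K$-Lipschitz. The Poincaré inequality $\operatorname{Var}f\le K\,\mathbb E\|\nabla f\|^2$ holds.
- **A.3 Sizes.** We have $n\le n_l\le n\log^Kn$ for all $l$, and $\log^{C_0}n\le s\le n^{1/2-\delta}$ for a sufficiently large constant $C_0$.
- **A.4 Normalized rows.** Each neuron $u$ has an arbitrary fixed list of magnitudes $\mu_{ut}\in[K^{-1}s^{-1/2},Ks^{-1/2}]$ with $\sum_t\mu_{ut}^2=1$.
- **A.5 Random wiring.** Independently for each neuron, $a_u=\sum_t\epsilon_t\mu_{ut}e_{\pi(t)}$. The $\epsilon_t$ are independent uniform signs, and $\pi$ is an independent uniform injection into the layer below.

Assumption A.1 covers tanh hidden units. It also covers logistic multilabel outputs after replacing $y$ by $2y-1$. Assumption A.2 holds for every even $p=e^{-V}$ with $K^{-1}I\preceq\nabla^2V\preceq KI$. The magnitudes in A.4 are unknown to the learner.

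**Conventions.** Let $x,x'$ be independent inputs. The symbol $\mathbb E$ averages over inputs only. The symbol $\mathbb E_a$ averages over the rows of one layer, with the inputs and lower layers fixed. Unmarked norms are Euclidean or spectral, and $\circ$ is the entrywise product.

An event is *negligible* if its probability is $n^{-\omega(1)}$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le Y\log^Cn$ outside a negligible event, where $C$ does not depend on $C_0$. Such bounds survive unions over polynomially many indices. They can also be averaged over the inputs, since all our integrands have polynomially bounded moments. Set
$$\tau=s^{-3/2}+n^{-1/2},\qquad \eta=s\tau=s^{-1/2}+s/\sqrt n .$$
Note that $s/n\le n^{-1/2}\le1/s$. We choose $C_0$ last, so that $\eta\log^Cn\to0$ for each of the finitely many $C$ that occur.

**Standard estimates.** The Poincaré inequality gives $|f-\mathbb Ef|\lesssim\operatorname{Lip}(f)$ for functions of $x$ or of $(x,x')$ (Gromov and Milman, 1983). In particular $\|x\|_\infty\lesssim1$. Applied to $f^2$, it gives $\mathbb Ef^4\le C\,\mathbb E\|\nabla f\|^4$ for centered $f$. Since $\mathbb E\xi\xi^\top=\mathbb E\nabla\xi\preceq KI$, we also have
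$$\|\mathbb E[g\xi^\top]\|_F^2\le K\,\mathbb E\|g\|^2. \tag{2}$$

We use the matrix Chernoff bound (Tropp, 2012) in the following form. Let $X$ be a sum of independent $k\times k$ matrices between $0$ and $RI$, and let the extreme eigenvalues of its mean be $\lambda_\pm$. Then
$$\Pr[\lambda_{\min}(X)\le\lambda_-/2]\le ke^{-\lambda_-/8R},\qquad \Pr[\|X\|\ge t]\le k2^{-t/R}\quad(t\ge6\lambda_+).$$
Rows of $A_l$ have covariance $I/n_{l-1}$, so $\|A_l\|\le3\log^Kn$ outside a negligible event. Hence $\sup_x\|J_l\|\lesssim1$. As $h_l$ is odd in $x$, Poincaré gives $\|\mathbb Eh_lh_l^\top\|\lesssim1$. By the scalar Chernoff bound, each column of $A_l$ has $\tilde O(s)$ nonzero entries, and two columns share $\tilde O(1)$ nonzero positions.

Let $a,a'$ be distinct rows of $A_{l+1}$, let $S$ be the support of $a$, and let $\bar a=\operatorname{sign}(a)/\sqrt s$. For $c$ and $B$ independent of the rows involved,
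$$\sum_{j\in S}|c_j|\lesssim (s/n)\|c\|_1+\|c\|_\infty, \tag{3}$$
$$\|B^\top a\|\lesssim n^{-1/2}\|B\|_F+s^{-1/2}\max_j\|B^\top e_j\|, \tag{4}$$
$$a^\top Ba'\lesssim n^{-1/2}\|B\|+s^{-1}\max_{j,k}|B_{jk}|, \tag{5}$$
$$a^\top Ba=\sum_ja_j^2B_{jj}+\tilde O\Big(\frac{\|B\|}{\sqrt s}\Big),\qquad \sum_ja_j^2c_j=\frac1{n_l}\sum_jc_j+\tilde O\Big(\frac{\|c\|_\infty}{\sqrt s}\Big). \tag{6}$$
Here (3) is Chernoff's bound for sampling without replacement. Concentration of Rademacher sums and (3) give (4), and two uses of (4) give (5). The estimates (6) are the Hanson–Wright inequality in the signs and Azuma's inequality for the injection. In (4), (5) and the first part of (6), any occurrence of a row may be replaced by its barred version.

### 2.2 Probing the moment matrix with signs

Define
$$\bar A_l=\operatorname{sign}(A_l)/\sqrt s,\qquad R_l=\bar A_1^\top\cdots\bar A_l^\top,\qquad W_l(x)=J_l(x)R_l,$$
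with $R_0=I$. Thus $W_{l+1}=D_{l+1}A_{l+1}W_l\bar A_{l+1}^\top$. Put $\beta_v=1$ for inputs, and recursively $\beta_u=s^{-1/2}\sum_v|a_{uv}|\beta_v$. By A.4, $K^{-d}\le\beta_u\le K^d$.

**Definition: Separated pair.** Distinct neurons $v,v'$ of layer $l$ are *separated* if $l=0$ or $S_v\cap S_{v'}=\emptyset$.

**Theorem 1.** *Assume A.1–A.5, let $0\le l<d$, and put $\Gamma=R_l^\top M^\top MR_l$. There is a number $c_l>0$ with $1\lesssim c_l\lesssim1$ such that every separated pair in layer $l$ satisfies*
$$\Gamma_{vv'}=c_l\,\beta_v\beta_{v'}\,(A_{l+1}^\top A_{l+1})_{vv'}+\tilde O(\tau).$$

A neuron attached to both $v$ and $v'$ contributes about $1/s$, while the error is about $\eta/s$.

The proof tracks two statistics. For a neuron $j$ of layer $m$, let $H_j=(h_{m,j}(x),h_{m,j}(x'))$, and for $m\ge1$ let $\zeta_j=(z_j(x),z_j(x'))$. For $w,w'\in\mathbb R^{n_m}$ put
$$L(w)=\max_P\Big|\sum_jP(H_j)w_j\Big|,\qquad Q(w,w')=\max_P\Big|\sum_jP(H_j)w_jw_j'\Big|,$$
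where $P$ ranges over monomials of degree at most three. A *test function* is a fixed smooth bounded $\phi:\mathbb R^2\to\mathbb R$, each of whose derivatives is bounded.

*Proof.* We use Propositions 2–4 below. For $m\ge l$ let $w_m=J_m(x)R_le_v$ and $w_m'=J_m(x')R_le_{v'}$. These have norm $\tilde O(1)$, and $\Gamma_{vv'}=\mathbb E\langle w_d,w_d'\rangle$. Proposition 3 gives
$$\langle w_{l+1},w'_{l+1}\rangle=W_l(x)_{vv}W_l(x')_{v'v'}\sum_u\sigma'(z_u(x))\sigma'(z_u(x'))a_{uv}a_{uv'}+\tilde O(\tau). \tag{7}$$
Together with Proposition 2 and (4), it also gives, for $m=l+1$,
$$L(w_m),L(w_m')\lesssim\frac{\sqrt n}s,\qquad Q(w_m,w_m'),\ \|w_m\circ w_m'\|\lesssim\frac1s,\qquad \|w_m\|_\infty,\|w_m'\|_\infty\lesssim\frac1{\sqrt s}.$$
Under these bounds, the quantity $\omega$ of Proposition 2 is $\tilde O(\tau)$. So Proposition 2 and (4) carry the bounds from $m$ to $m+1$, and give
$$\langle w_{m+1},w'_{m+1}\rangle=\kappa_m\langle w_m,w_m'\rangle+\tilde O(\tau),\qquad \kappa_m=\frac1{n_m}\sum_u\mathbb E_a[\sigma'(z_u(x))\sigma'(z_u(x'))].$$

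Since $\mathbb E_a(a_u\cdot g)^2=\|g\|^2/n_m$, the function $\kappa_m$ is $\tilde O(n^{-1/2})$-Lipschitz in $(x,x')$. Thus $\kappa_m=\mathbb E\kappa_m+\tilde O(n^{-1/2})$. Also $\mathbb E_az_u^2=O(1)$ because $h_m$ has bounded entries. Chebyshev's inequality and $\sigma'>0$ give $1\lesssim\kappa_m\lesssim1$.

Finally, average (7) over $x,x'$ using Proposition 4 and $\sum_u|a_{uv}a_{uv'}|\lesssim1/s$. The claim follows with $c_l=(\gamma_1\cdots\gamma_{l+1})^2\prod_{l<m<d}\mathbb E\kappa_m$. ∎

In the next four propositions, $u$ ranges over layer $l+1$.

**Proposition 1 (Averages over a row).** *Fix the inputs and the first $l$ layers, with $\max_j\|H_j\|\lesssim1$. For a test function $\phi$, let $\kappa=n_l^{-1}\sum_u\mathbb E_a\phi(\zeta_u)$. There are polynomials $P_0,P_1,P_2$, with coefficients $\tilde O(1)$ and degree at most three in each argument, such that for all $j\ne k$,*
$$\sum_u\mathbb E_a[\phi(\zeta_u)a_{uj}]=P_0(H_j)+\tilde O(1/s),$$
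$$\sum_u\mathbb E_a[\phi(\zeta_u)a_{uj}^2]=\kappa+P_1(H_j)/s+\tilde O(\tau),$$
$$\sum_u\mathbb E_a[\phi(\zeta_u)a_{uj}a_{uk}]=P_2(H_j,H_k)/n+\tilde O(\tau/n).$$
*The coefficients of $P_2$ outside its bilinear part are $\tilde O(1/s)$.*

*Proof.* We have $\zeta_u=\sum_t\epsilon_t\mu_{ut}H_{\pi(t)}$. Decompose each expectation according to the slot $t$ with $\pi(t)=j$ and, in the third case, the slot $t'$ with $\pi(t')=k$. Let $Z$ be the sum over the remaining slots. The conditioning changes the law of $Z$ by $O(s/n)$ in total variation, and its unconditioned law does not depend on $j,k$.

Expand $\phi$ around $Z$ and average over $\epsilon_t,\epsilon_{t'}$. Then replace the law of $Z$ by the unconditioned one. For one row, the first two expectations become
$$\frac1{n_l}\sum_t\mu_{ut}^2\Big(\mathbb E_a\nabla\phi(Z)\cdot H_j+\tilde O(s^{-1}+s/n)\Big),$$
$$\frac1{n_l}\sum_t\mu_{ut}^2\Big(\mathbb E_a\phi(Z)+\tfrac12\mu_{ut}^2\,\mathbb E_a\nabla^2\phi(Z)[H_j,H_j]+\tilde O(s^{-2}+s/n)\Big).$$
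The difference $\mathbb E_a\phi(Z)-\mathbb E_a\phi(\zeta_u)$ is $\tilde O(1/s)$ and does not depend on $j$. It goes into the constant term of $P_1$.

In the third case only terms odd in both $H_j$ and $H_k$ survive. Bidegree $(1,1)$ has coefficients $O(1/s)$, bidegrees $(1,3)$ and $(3,1)$ have coefficients $O(s^{-2})$, and the remainder is $\tilde O(s^{-3})$. Changing the law of $Z$ costs $\tilde O(1/n)$. These terms carry weights $\mu_{ut}\mu_{ut'}/(n_l(n_l-1))$, whose sum over $u,t,t'$ is $\tilde O(s/n)$. ∎

**Proposition 2 (One layer forward).** *Let $w,w'\in\mathbb R^{n_l}$ be determined by $x,x'$ and the first $l$ layers. Suppose $\|w\|,\|w'\|\lesssim1$ and $L(w),L(w')\lesssim\sqrt n/s$. Put*
$$\omega=n^{-1/2}+s^{-1/2}\|w\circ w'\|+s^{-1}\|w\|_\infty\|w'\|_\infty .$$
*Then $\|A_{l+1}w\circ A_{l+1}w'\|\lesssim\omega$, and for each test function $\phi$,*
$$\sum_u\phi(\zeta_u)(a_u\cdot w)\lesssim\frac{\sqrt n}s,$$
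$$\sum_u\phi(\zeta_u)(a_u\cdot w)(a_u\cdot w')=\kappa\langle w,w'\rangle+\tilde O\Big(\tau+\frac{Q(w,w')}s+\omega\Big).$$

*Proof.* Both sums have conditionally independent terms. By Proposition 1, the first has mean $\tilde O(L(w)+\|w\|_1/s)$. By Bernstein's inequality it fluctuates by $\tilde O(1)$. The second has mean
$$\kappa\langle w,w'\rangle+\tilde O\big(Q(w,w')/s+L(w)L(w')/n+\tau\big),$$
and $L(w)L(w')/n\lesssim s^{-2}$.

Averaging over signs first, and using $\mathbb E_aa_{uj}^4\lesssim1/(ns)$ and $\mathbb E_aa_{uj}^2a_{uk}^2\lesssim n^{-2}$ for $j\ne k$, we get
$$\sum_u\mathbb E_a(a_u\cdot w)^2(a_u\cdot w')^2\lesssim n^{-1}+s^{-1}\|w\circ w'\|^2\le\omega^2 .$$
By (4), each product $(a_u\cdot w)(a_u\cdot w')$ is $\tilde O(\omega)$. After truncating a negligible event, Bernstein's inequality bounds the fluctuation of the second sum by $\tilde O(\omega)$. It also bounds the sum of the squared products by $\tilde O(\omega^2)$. ∎

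**Proposition 3 (A probe acts like a coordinate vector).** *Let $v\ne v'$ lie in layer $l$, and put $w=W_l(x)e_v$ and $w'=W_l(x')e_{v'}$. Let $\theta=\tau$ if the pair is separated, and $\theta=1/s$ otherwise.*

*(a) We have $|w_{v'}|,|w'_v|,Q(w,w')\lesssim\theta$ and $L(w),L(w')\lesssim\sqrt n/s$.*

*(b) If $l<d$, then $\|A_{l+1}w\circ A_{l+1}w'\|\lesssim1/s$, and for each test function $\phi$,*
$$\sum_u\phi(\zeta_u)(a_u\cdot w)(a_u\cdot w')=w_vw'_{v'}\sum_u\phi(\zeta_u)a_{uv}a_{uv'}+\tilde O(\theta).$$
*In particular this sum is $\tilde O(1/s)$.*

*Proof.* Part (a) is immediate for $l=0$. We proceed by induction, for all pairs at once.

*From (a) to (b).* Write $w=w_ve_v+\tilde w$ and $w'=w'_{v'}e_{v'}+\tilde w'$. By (a), $\|\tilde w\|_\infty,\|\tilde w'\|_\infty\lesssim1/s$, and all four pieces have $L\lesssim\sqrt n/s$. The pair $(w_ve_v,w'_{v'}e_{v'})$ gives the main term and has $\omega\lesssim1/s$. Each of the other three pairs has $Q\lesssim\theta$ and $\omega\lesssim\tau$. Apply Proposition 2.

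*From layer $l$ to (a) in layer $l+1$.* Take $u\ne u'$ and write $W=W_l(x)$, $W'=W_l(x')$. Suppose a matrix $B$ is independent of rows $u,u'$, has norm $\tilde O(1)$, and has off-diagonal entries $\tilde O(1/s)$. By (5), its bilinear form in these two rows, barred or not, is $\tilde O(1/s)$. If $u,u'$ are separated, the diagonal of $B$ does not contribute, and (5) applied to the off-diagonal part gives $\tilde O(\tau)$. In both cases the bound is $\tilde O(\theta)$.

Taking $B=W$ or $B=W'$ bounds the two entries in (a). Each sum defining $Q$ has the form
$$\sum_i\phi(\zeta_i)(a_i^\top W\bar a_u)(a_i^\top W'\bar a_{u'}).$$
The terms $i=u,u'$ are $\tilde O(\theta)$ by the same bound. The other terms sum to $\bar a_u^\top B\bar a_{u'}$, where
$$B=\sum_{i\ne u,u'}\phi(\zeta_i)W^\top a_ia_i^\top W'.$$
This matrix is independent of rows $u,u'$ and has norm $\tilde O(1)$. Its off-diagonal entries are $\tilde O(1/s)$ by (b), which also bounds the two omitted terms. Hence $Q\lesssim\theta$.

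Each sum defining $L$ equals $\tilde O(1)+b\cdot\bar a_u$, where $b_v=\sum_{i\ne u}\phi(\zeta_i)a_i^\top We_v$. Proposition 2 gives $\|b\|_\infty\lesssim\sqrt n/s$. As $b$ is independent of row $u$, (4) gives $b\cdot\bar a_u\lesssim\|b\|_\infty$. ∎

**Proposition 4 (Decorrelation).** *There is a number $\gamma_{l+1}$, determined by the first $l$ layers and lying between two positive constants, with the following property. If $g(x)$ is chosen independently of layer $l+1$, given the first $l$ layers, and $\sup|g|\lesssim1$, then*
$$\mathbb E[(\sigma'(z_u)-\gamma_{l+1})g]\lesssim s^{-1/2}.$$
*Consequently, for $0\le l\le d$, $\ \mathbb EW_l(x)_{vv}=\gamma_1\cdots\gamma_l\,\beta_v+\tilde O(s^{-1/2})$.*

*Proof.* Write $h=h_l$. Fix $\pi$ and regard $F=\mathbb E[\sigma'(z_u)g]$ as a function of the signs. Flipping $\epsilon_t$ changes it by
$$\pm2\mu_{ut}\mathbb E[\sigma''(z_u)g\,h_{\pi(t)}]+\tilde O(1/s).$$
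Since $\|\mathbb Ehh^\top\|\lesssim1$, the vector $\mathbb E[\sigma''(z_u)g\,h]$ has norm $\tilde O(1)$. So the squares of these changes sum to $\tilde O(1/s)$ at every sign vector. A function on the cube whose squared changes sum to at most $\nu$ everywhere is subgaussian with variance proxy $O(\nu)$ (Boucheron et al., 2013, Section 5.2). Thus $F=\mathbb E_\epsilon F+\tilde O(s^{-1/2})$.

Let $\Phi(q)$ be the mean of $\sigma'$ under $\mathcal N(0,q)$. It is positive and Lipschitz in $q\ge0$. Replacing the signs one at a time by Gaussians gives
$$\mathbb E_\epsilon\sigma'(z_u)=\Phi\Big(\sum_ja_{uj}^2h_j^2\Big)+\tilde O(s^{-1/2}).$$
By (6) and concentration of $\|h\|$, the argument of $\Phi$ is $q+\tilde O(s^{-1/2})$, where $q=(\mathbb E\|h\|)^2/n_l=O(1)$. Take $\gamma_{l+1}=\Phi(q)$.

For the last claim, (6) gives
$$(W_{l+1})_{uu}=\sigma'(z_u)\,s^{-1/2}\sum_v|a_{uv}|(W_l)_{vv}+\tilde O(s^{-1/2}).$$
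Apply the first claim with $g=(W_l)_{vv}$ and induct. ∎

## 3 Learning the Weight Matrices

The algorithm is given $\widehat M$, the activations, the law $p$ and the parameters $d,n,s,K,\delta$. It sees no labeled examples.

**Identifiability.** Permuting a hidden layer does not change the network function. Neither does negating the incoming and outgoing weights of a hidden neuron. We call networks related by these operations *equivalent*.

**Finding a layer.** By Theorem 1, each support $S_u$ appears as an almost complete subgraph among the large entries of $\Gamma$. Call a vertex set $C$ of a graph *stable* if $|C|\ge s/K^2$ and $C$ is exactly the set of vertices adjacent to at least $(1-1/\log n)|C|$ members of $C$. Put $r=\lceil30/\delta\rceil$.

**Matching the moment.** Given an estimate $A^0$ with unit rows $a_u^0$, put $\rho=\sqrt\eta$. Let $\mathcal C$ be the convex set of tuples $V=(V_1,\dots,V_d)$, supported on the wiring of $A^0$ and with rows $v_u$, such that
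$$v_u\cdot a_u^0=1,\qquad \|v_u-a_u^0\|_\infty\le\rho/\sqrt s,\qquad \|V_l\|\le4\log^Kn .$$
Let $\nu(V)$ be $V$ with its rows normalized, and let $M(A)$ be the matrix (1) for weights $A$. The Frobenius norm of a tuple is taken over all its entries.

> **Algorithm 1: All weight matrices from $\widehat M$**
>
> 1. For $l=0,\dots,d-1$: compute $\widehat R_l$ and $\hat\beta$ from $A_1^0,\dots,A_l^0$. Obtain $A^0_{l+1}$ by running Algorithm 2 on $\widehat\Gamma=\widehat R_l^\top\widehat M^\top\widehat M\widehat R_l$.
> 2. From any point of $\mathcal C$, run projected gradient descent on $\frac12\|M(\nu(V))-\widehat M\|_F^2$. Use $\lceil2\alpha^{-4}\log(n/\varepsilon)\rceil$ steps of size $\alpha^3$, where $\alpha=\log^{-C_1}n$ for a suitable constant $C_1$.
> 3. Output $\nu(V)$.

> **Algorithm 2: One layer from $\widehat\Gamma$**
>
> 1. Form the graph $G$ of separated pairs with $|\widehat\Gamma_{vv'}|>\sqrt\eta/s$.
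> 2. For each set $T$ of $r$ vertices, form the set of vertices adjacent to more than half of $T$. Keep the distinct stable sets that arise.
> 3. Call a pair *clean* if it is separated and lies in exactly one kept set. For each kept set $C$, fix $v_0\in C$. For each $v\in C$, choose $k\in C$ with $vk$ and $v_0k$ clean, and put $\hat a_v=\widehat\Gamma_{vk}/(\hat\beta_v\widehat\Gamma_{v_0k})$.
> 4. Output the rows $\hat a/\|\hat a\|$, one for each kept set.

### 3.1 Guarantees for learning all layers

**Theorem 2.** *Assume A.1–A.5. With probability $1-O(n^{-10})$ over the network $A$, the following holds for every $0<\varepsilon\le n^{-1/2}$ and every $\widehat M$ with $\|\widehat M-M\|_F\le\varepsilon$. Up to equivalence, the output $\widehat A$ of Algorithm 1 has the supports and signs of $A$, and*
$$\|\widehat A-A\|_F\le\varepsilon\log^Cn .$$
*The constant $C$ depends only on $d,K,\delta$ and the activations.*

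*Given a sampler for $p$, the algorithm can be implemented with $n^{O(1/\delta)}\varepsilon^{-O(1)}$ arithmetic operations and evaluations of the activations and their derivatives. This implementation fails with additional probability at most $n^{-10}$.*

Letting $\varepsilon\to0$ shows that **$M$ determines the network exactly**. Two networks that satisfy this conclusion and have the same moment matrix are equivalent, even if they were drawn with different lists of magnitudes.

For a perturbation $\Delta=(\Delta_1,\dots,\Delta_d)$, dots denote derivatives along $A+t\Delta$. Let $\mathcal T$ be the space of perturbations whose rows $\dot a_u$ are supported on $S_u$ and orthogonal to $a_u$. Write $\|B\|_{S_4}^4=\|BB^\top\|_F^2$.

*Proof.* We use Propositions 5–7 below. By Proposition 5, after passing to an equivalent network, $A^0$ has the right supports and signs and has entrywise relative error $\tilde O(\eta)$. Hence the tuple $V^*$ with rows $a_u/(a_u\cdot a_u^0)$ lies in $\mathcal C$, and $\nu(V^*)=A$. Every point of $\mathcal C$ has the right supports and signs.

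Take $V\in\mathcal C$, and put $X=V-V^*$ and $\Delta=\nu(V)-A$. The rows of $X$ are orthogonal to those of $A^0$. Throughout $\mathcal C$, the derivative of the normalization of row $u$ is $I-a_u^0a_u^{0\top}+O(\rho)$. Therefore each of
$$\Delta,\qquad d\nu_V[X],\qquad \Delta^*:=d\nu_{V^*}[X]\in\mathcal T$$
is within $O(\rho\|X\|_F)$ of $X$.

The entries of $\Delta$ are $O(\rho/\sqrt s)$, so its rows and columns have norm $\tilde O(\rho)$. Two rows share fewer than $r$ nonzero positions, by Proposition 5. Cauchy–Schwarz then gives
$$\|\Delta_l\|_{S_4}^4\le\sum_u\Big(\sum_v(\Delta_l)_{uv}^2\Big)^2+r\sum_v\Big(\sum_u(\Delta_l)_{uv}^2\Big)^2\lesssim\rho^2\|\Delta_l\|_F^2 .$$
All matrices on the segment from $A$ to $A+\Delta$ have norm at most $4\log^Kn$, because $\|v_u\|\ge1$. By Proposition 6, $\|\ddot M\|_F\lesssim\rho\|X\|_F$ on this segment. Using also its first-derivative bound, both
$$M(\nu(V))-M\qquad\text{and}\qquad d(M\circ\nu)_V[X]$$
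are within $\tilde O(\rho\|X\|_F)$ of $dM_A[\Delta^*]$. By Proposition 7, that matrix has Frobenius norm $\gtrsim\|X\|_F$.

Let $g$ be the gradient at $V$ of the objective with $M$ in place of $\widehat M$. For $C_1$ large enough, these estimates give, throughout $\mathcal C$,
$$\langle g,X\rangle\ge\alpha\|X\|_F^2,\qquad \|g\|_F\le\alpha^{-1}\|X\|_F .$$
This is the usual one-point convexity condition (see, for example, Candès et al., 2015). It gives $\|X-\alpha^3g\|_F^2\le(1-\alpha^4)\|X\|_F^2$. Using $\widehat M$ changes the gradient by $\tilde O(\varepsilon)$, and projection does not increase the distance to $V^*$. So
$$\|X_{\rm new}\|_F\le(1-\alpha^4/2)\|X\|_F+\tilde O(\varepsilon).$$
The initial distance is at most $n$, and the error bound follows.

For the running time, Algorithm 2 examines $n^{O(r)}$ sets. By (1), the gradient is an expectation over $(x,x')$ with polynomially bounded second moment. Polynomially many fresh samples estimate it to accuracy $\varepsilon$ at every step, with the stated probability. The set $\mathcal C$ is defined by linear and semidefinite constraints, and contains a ball of inverse polynomial radius around $V^*$ in its affine hull. So a feasible point within $\varepsilon$ of the projection can be found in polynomial time. Both errors are absorbed by the recursion. ∎

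**Remark 1 (Estimating the matrix).** For bounded labels and a known score, the average of $N$ independent copies of $y\xi^\top$ has mean squared Frobenius error $\tilde O(n^2/N)$. So $\tilde O(n^2/\varepsilon^2)$ examples suffice with probability $0.99$, and only their running average needs to be stored.

**Remark 2 (What the matrix cannot determine).** Some sparsity is necessary. With $d\ge2$ dense row-normalized layers of width $n\ge3$, there are $dn(n-1)>n^2$ parameters. By the constant rank theorem, the level sets of $M$ then have positive dimension on a dense open set of weights. Biases cannot be determined either. Negating all biases replaces the network function $f(x)$ by $-f(-x)$, which has the same moment matrix.

**Remark 3 (Comparison of hypotheses).** Theorem 2 does not contain the first-layer theorem of Sedghi and Anandkumar (2014). They allow Gaussian nonzero weights, dense upper layers, and more general activations and inputs, subject to their rank condition. We need every layer to be sparse and the nonzero weights to be of comparable size.

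### 3.2 Recovering the wiring

**Proposition 5.** *With probability $1-O(n^{-10})$, two supports in the same layer share fewer than $r$ elements, and the following holds whenever $\|\widehat M-M\|_F\le n^{-1/2}$. Up to equivalence, Step 1 of Algorithm 1 returns $a^0_{uv}=a_{uv}(1+\tilde O(\eta))$ for all $u,v$.*

*Proof.* Suppose the claim holds for the first $l$ layers. The algorithm and Theorem 1 respect equivalence, so we may match labels and signs. Then $\widehat R_l=R_l$ exactly, the separated pairs are known, and $\hat\beta_v=\beta_v(1+\tilde O(\eta))$. Entries of $\widehat\Gamma-\Gamma$ are $\tilde O(n^{-1/2})$, so Theorem 1 holds for $\widehat\Gamma$. Hence every edge of $G$ lies in some support of layer $l+1$, and every separated pair lying in exactly one support is an edge.

Call a pair *bad for $u$* if it is a repeated vertex, is not separated, or lies in the support of another neuron of layer $l+1$. The bad pairs are independent of $a_u$. Each vertex has $\tilde O(s^2)\le n^{1-\delta}$ bad partners. By (3), it has $\tilde O(s^3/n+1)\le s/\log^2n$ of them in $S_u$. If $k\in S_u$ and $vk$ is not bad, then $vk$ is an edge exactly when $v\in S_u$. Thus:

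(∗) A vertex of $S_u$ is adjacent to all but at most $s/\log^2n$ members of $S_u$. Any other vertex is adjacent to at most $s/\log^2n$ of them.

*Every support is kept.* By (∗), $S_u$ is stable. Let $T=\{\pi(1),\dots,\pi(r)\}$ for neuron $u$. A given vertex has at least $r/2$ bad partners in $T$ with probability at most $2^rn^{-\delta r/2}$. By a union bound this never happens, and then Step 2 produces $S_u$ from $T$.

*Two facts about the supports.* Two given supports share $r$ elements with probability at most $(K^4s^2/n)^r$. A union bound proves the first claim of the proposition.

Next, choose a constant $t$ such that $k=\lceil\binom t2/\binom r2\rceil$ satisfies $\delta k\ge2t+10$. Suppose a $t$-clique of $G$ has at most $r$ vertices in each support. Then at least $k$ supports contain two of its vertices. The probability that any $t$-set has this last property is at most
$$n_l^t\big(n_{l+1}t^2K^4s^2/n^2\big)^k\le n^{2t-\delta k}\le n^{-10}.$$
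So we may assume that every $t$-clique has $r+1$ vertices in one support.

*Every stable set is a support.* Let $C$ be stable. A sequence of $t$ independent uniform points of $C$ forms a $t$-clique with probability at least $1-t^2/\log n\ge1/2$. By symmetry, its first $r+1$ points are distinct and lie in one support with probability at least $c=2^{-t-1}$. Any $r$ distinct points lie in at most one support. Conditioning on the first $r$ points shows that some $S_u$ contains at least $c|C|$ members of $C$.

Each $v\in C$ therefore has at least $(c-1/\log n)|C|>s/\log^2n$ neighbors in $S_u$. By (∗), $C\subseteq S_u$. By (∗) again, each $v\in S_u$ is adjacent to all but at most $|C|/\log n$ members of $C$, so it lies in $C$.

*The weights.* The bound on bad partners shows that the vertex $k$ in Step 3 exists. Theorem 1 gives $\hat a_v=(1+\tilde O(\eta))\,a_{uv}/(\beta_{v_0}a_{uv_0})$. Normalizing recovers $\pm a_u$ with the stated error. ∎

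### 3.3 Smoothness and conditioning of the moment map

**Proposition 6 (Smoothness).** *For any weights with all $\|A_l\|\le4\log^Kn$ and any $\Delta$, we have, deterministically,*
$$\mathbb E\|\dot h_l\|^2\lesssim\sum_{m\le l}\|\Delta_m\|_F^2,\qquad \|\dot M\|_F\lesssim\|\Delta\|_F,\qquad \|\ddot M\|_F\lesssim\max_l\|\Delta_l\|_{S_4}^2 .$$

*Proof.* The functions $h_l,\dot h_l,\dot z_l$ are odd in $x$, hence centered. We have $\dot z_l=\Delta_lh_{l-1}+A_l\dot h_{l-1}$ and $\dot h_l=D_l\dot z_l$. Poincaré gives $\mathbb E\|\Delta_lh_{l-1}\|^2\lesssim\|\Delta_l\|_F^2$. Induction and (2) give the first two bounds.

Let $b=\max_l\|\Delta_l\|_{S_4}$. The input Jacobians of $\dot z_l$ and $\dot h_l$ are
$$Y_l=\Delta_lJ_{l-1}+A_l\dot J_{l-1},\qquad \dot J_l=\operatorname{Diag}(\sigma''(z_l)\circ\dot z_l)A_lJ_{l-1}+D_lY_l .$$
The fourth-moment Poincaré inequality gives
$$\mathbb E\sum_u\dot z_u^4\le C\,\mathbb E\sum_u\|Y_l^\top e_u\|^4\le C\,\mathbb E\|Y_l\|_{S_4}^4 .$$
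Starting from $\dot J_0=0$, induction shows that $\mathbb E\|Y_l\|_{S_4}^4$, $\mathbb E\sum_u\dot z_u^4$ and $\mathbb E\|\dot J_l\|_{S_4}^4$ are all $\tilde O(b^4)$. Next,
$$\ddot h_l=\sigma''(z_l)\circ\dot z_l\circ\dot z_l+D_l\big(2\Delta_l\dot h_{l-1}+A_l\ddot h_{l-1}\big).$$
By Poincaré and Hölder's inequality for Schatten norms,
$$\mathbb E\|\Delta_l\dot h_{l-1}\|^2\le K\,\mathbb E\|\Delta_l\dot J_{l-1}\|_F^2\lesssim b^4 .$$
Hence $\mathbb E\|\ddot h_d\|^2\lesssim b^4$, and (2) finishes the proof. ∎

The last proposition allows the rows of $M_l$ to be rescaled. The induction needs this, because a row scaling in one layer can be offset by a column scaling in the next.

**Proposition 7 (Conditioning).** *Outside a negligible event, for all $l$, all $\Delta\in\mathcal T$ and all diagonal $\Lambda$,*
$$\|\dot M_l+\Lambda M_l\|_F\gtrsim\|(\Delta_1,\dots,\Delta_l)\|_F .$$

*Proof.* The case $l=0$ is trivial. Assume the claim for $l$. Write $h=h_l$, $J=J_l$, $\gamma=\gamma_{l+1}$, and now $\Delta=(\Delta_1,\dots,\Delta_l)$. Let $u$ lie in layer $l+1$, and abbreviate $a=a_u$. Row $u$ of $\dot M_{l+1}+\Lambda M_{l+1}$, written as a column, is
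$$\mathbb E[\sigma'(z_u)(\dot a\cdot h)\xi]+\lambda_u\mathbb E[\sigma'(z_u)J^\top a]+U_u\Delta,\qquad U_u\Delta:=\mathbb E[\sigma'(z_u)(a\cdot\dot h)\xi]. \tag{8}$$
None of the exceptional events below depends on the perturbation or on $\Lambda$.

*Step 1: the first two terms of (8).* Put $N=J(x)J(x')^\top$. Its off-diagonal entries vanish if $l=0$, and are $\tilde O(1/s)$ by (5) otherwise. Its rows and columns have $\ell_1$ norm $\tilde O(\sqrt n)$. By (3), the off-diagonal part of $N_{S_u\times S_u}$ has absolute row and column sums $\tilde O(\eta)$, and hence norm $\tilde O(\eta)$.

By Proposition 4, $(M_lR_l)_{jj}\gtrsim1$, so $\mathbb EN_{jj}=\|M_l^\top e_j\|^2\gtrsim1$. With $f=\sigma'(z_u)-\gamma$, the same proposition applied to $g=N_{jj}(\cdot,x')$ gives $\mathbb E[f(x)f(x')N_{jj}]\lesssim\eta$. Therefore every $b$ supported on $S_u$ satisfies
$$\|M_l^\top b\|\gtrsim\|b\|,\qquad \|\mathbb E[fJ^\top]b\|\lesssim\sqrt\eta\,\|b\|. \tag{9}$$

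The map $x\mapsto J(x)$ is $\tilde O(1)$-Lipschitz in Frobenius norm, as one sees by changing its diagonal factors one at a time. Thus $\operatorname{tr}N/n_l$ is $\tilde O(n^{-1/2})$-Lipschitz. By (6), $a^\top Na=c+\tilde O(\eta)$ with $c$ independent of $x,x'$. For every centered function $k$ it follows that
$$\|\mathbb E[kJ^\top a]\|^2=\mathbb E[k(x)k(x')(a^\top Na-c)]\lesssim\eta\,\mathbb Ek^2. \tag{10}$$

By Stein's lemma, the first term of (8) is $\mathbb E[\sigma'(z_u)J^\top\dot a]+\mathbb E[kJ^\top a]$, where $k=\sigma''(z_u)(\dot a\cdot h)$ has $\mathbb Ek^2\lesssim\|\dot a\|^2$. Set
$$b_u=\gamma\dot a+(\gamma\lambda_u+\mathbb Ek)\,a.$$
Since $\dot a\perp a$, we have $\|\dot a\|+|\lambda_u|\lesssim\|b_u\|$. By (9), and (10) applied to $k-\mathbb Ek$, the vector (8) equals
$$M_l^\top b_u+U_u\Delta+\tilde O(\sqrt\eta\,\|b_u\|). \tag{11}$$

*Step 2: no single row sees much of $\Delta$.* We claim
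$$\|U_u\Delta\|^2\lesssim\|\Delta\|_F^2/s. \tag{12}$$
For $1\le m\le l$, let $f_m=(\partial h_l/\partial h_m)^\top a$ and $g_m=D_mf_m$. Then $a\cdot\dot h=\sum_mg_m^\top\Delta_mh_{m-1}$.

By (4), the restriction of $f_m$ to a single coordinate, or to the support of a column of $A_m$, has norm $\tilde O(s^{-1/2})$. Hence $\|\Delta_m^\top g_m\|\lesssim s^{-1/2}\|\Delta_m\|_F$. Moreover,
$$\nabla g_m=\operatorname{Diag}(\sigma''(z_m)\circ f_m)A_mJ_{m-1}+D_mA_{m+1}^\top\nabla g_{m+1},$$
where the last term is absent for $m=l$. So $\|\nabla g_m\|\lesssim s^{-1/2}$. The function $g_m^\top\Delta_mh_{m-1}$ is odd, and Poincaré bounds its second moment by
$$2K\,\mathbb E\|J_{m-1}^\top\Delta_m^\top g_m\|^2+2K\,\mathbb E\|(\nabla g_m)^\top\Delta_mh_{m-1}\|^2\lesssim\|\Delta_m\|_F^2/s .$$
Now (2) gives (12).

*Step 3: together, the rows see all of $\Delta$.* Define
$$F_u(\Delta)=\min_{\operatorname{supp}b\subseteq S_u}\Big\{\|M_l^\top b+U_u\Delta\|^2+\frac sn\|b\|^2\Big\}.$$
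Given the first $l$ layers, these are independent positive semidefinite quadratic forms in $\Delta$. We claim that
$$\sum_uF_u(\Delta)\gtrsim\|\Delta\|_F^2\quad\text{for all admissible }\Delta. \tag{13}$$
This is trivial for $l=0$, so let $l\ge1$. By (12), each form has norm $\tilde O(1/s)$. After truncating a negligible event, the matrix Chernoff bound reduces (13) to a lower bound on $\bar F=\sum_u\mathbb E_aF_u(\Delta)$.

Fix $\Delta$. Let $b_u^*$ be the minimizer, and put $q_u=M_l^\top b_u^*+U_u\Delta$. Since $\|\sum_u\mathbb E_aa_ua_u^\top\|\lesssim1$, Cauchy–Schwarz applied to each column gives
$$\Big\|\sum_u\mathbb E_a[a_uq_u^\top]\Big\|_F^2\lesssim\bar F. \tag{14}$$

Split $\sum_u\mathbb E_a[a_ub_u^{*\top}]$ into its diagonal part $\Lambda_1$ and its off-diagonal part $Z$. Column $k$ of $Z$ is $\sum_u\mathbb E_a[a_u^{(k)}b^*_{uk}]$, where $a_u^{(k)}$ is $\mathbf 1_{k\in S_u}a_u$ with coordinate $k$ set to zero. The matrix $\sum_u\mathbb E_a[a_u^{(k)}a_u^{(k)\top}]$ is diagonal, with entries $\tilde O(s/n)$. Hence
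$$\|Z\|_F^2\lesssim\frac sn\sum_u\mathbb E_a\|b_u^*\|^2\le\bar F. \tag{15}$$

The matrix in (14) equals $(\Lambda_1+Z)M_l+\mathbb E[\Sigma\,\dot h\,\xi^\top]$, where $\Sigma(x)=\sum_u\mathbb E_a[\sigma'(z_u)a_ua_u^\top]$. Proposition 1 gives, in spectral norm,
$$\Sigma=\kappa(x)I+\chi(x)\,hh^\top/n+\tilde O(1/s),\qquad \chi\lesssim1 .$$
Exactly as in the proof of Theorem 1, $\kappa(x)=\bar\kappa+\tilde O(n^{-1/2})$, where $\bar\kappa=\mathbb E\kappa\gtrsim1$. By (2) and Proposition 6, in Frobenius norm,
$$\mathbb E[\Sigma\,\dot h\,\xi^\top]=\bar\kappa\dot M_l+\mathbb E[\psi\,h\xi^\top]+\tilde O(\|\Delta\|_F/s),\qquad \psi=\chi\,(h\cdot\dot h)/n .$$
Here $\mathbb E\psi^2\lesssim\|\Delta\|_F^2/n$. For any matrix $B$, Poincaré gives
$$\operatorname{Var}(h^\top B\xi)\le K\,\mathbb E\|J^\top B\xi+(\nabla\xi)^\top B^\top h\|^2\lesssim\|B\|_F^2 .$$
By duality, $\mathbb E[\psi\,h\xi^\top]=(\mathbb E\psi)M_l+\tilde O(\|\Delta\|_F/\sqrt n)$. Combining this with (14), (15) and the induction hypothesis,
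$$\sqrt{\bar F}\gtrsim\big\|\bar\kappa\dot M_l+(\Lambda_1+(\mathbb E\psi)I)M_l\big\|_F-\tilde O(\|\Delta\|_F/s)\gtrsim\|\Delta\|_F .$$
This proves (13).

*Step 4: closing the induction.* For the vectors $b_u$ of Step 1, put
$$\mathsf Y^2=\sum_u\|M_l^\top b_u+U_u\Delta\|^2,\qquad \mathsf B^2=\sum_u\|b_u\|^2 .$$
By (13), $\|\Delta\|_F\lesssim\mathsf Y+\sqrt{s/n}\,\mathsf B$. By (2) and Proposition 6, $\sum_u\|U_u\Delta\|^2\lesssim\|\Delta\|_F^2$, so (9) gives $\mathsf B\lesssim\mathsf Y+\|\Delta\|_F$. Together these imply $\mathsf B+\|\Delta\|_F\lesssim\mathsf Y$. By (11),
$$\|\dot M_{l+1}+\Lambda M_{l+1}\|_F\ge\mathsf Y-\tilde O(\sqrt\eta\,\mathsf B)\gtrsim\mathsf B+\|\Delta\|_F\gtrsim\|\Delta_{l+1}\|_F+\|\Delta\|_F .\qquad∎$$

## 4 Conclusion

The label–score matrix was introduced to find the first layer of a network. For randomly wired sparse networks it determines every layer, exactly and stably, and it can be inverted in polynomial time.

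Several questions remain. Parameter counting leaves room for fan-in of order $n/d$, whereas the entrywise signal in Theorem 1 meets the error term at $s=\sqrt n$. We do not know whether $M$ determines the network between these scales. Our probes need exact sign patterns, so arbitrarily small weights, as in the Bernoulli–Gaussian model, require a further idea. Activations that are not odd are also open, because their nonzero means act as biases in the next layer.
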